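# The price of transitivity in scaling-invariant preference learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a user compares alternatives with $n$ features according to a linear utility function with margin $\gamma$. After $m$ random comparisons, the maximum margin method mispredicts a new one with probability at most $1/(\gamma^2m)$, but its predictions depend on the units of the features. We determine, up to logarithmic factors, the cost of removing this dependence. For learners that are invariant to the scaling of features and return a transitive relation, the best worst-case error is $\sqrt{\min\{n,m\}}/(\gamma m)$. Thus, in high dimension, the maximum margin rate is replaced by its square root, although the data are free of noise. The lower bound is unconditional and covers all transitive relations, and hence all utility functions, linear or not. If cycles are allowed, an invariant learner recovers the rate $1/(\gamma^2m)$, up to logarithmic factors. The main tool is a theorem showing that every ordering of a high-dimensional grid reverses many steps of a random walk with drift and Cauchy-type noise.

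*Keywords:* Preference learning; Scaling invariance; Transitivity; Sample complexity

## 1. Introduction

A decision support system often has to predict a user's preferences from a few pairwise comparisons. A standard approach is to fit a linear utility function with maximum margin [2]. This produces an ordering, from which best alternatives can be selected. It also has an error bound that does not depend on the number of features [3].

The learned ordering can change, however, when a feature is measured in different units, or when both alternatives in an input pair are multiplied by a positive number. Montazery and Wilson [1] argued that such choices should not matter. They defined pre-orders that are invariant to the scaling of inputs, of features, or of both, and measured their decisiveness experimentally. This leaves a basic question. Can any method be invariant in their sense, return an ordering, and keep the guarantee of the maximum margin method?

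We show that none can, and we find the best guarantee that remains. For $n,m\ge\gamma^{-2}$, the optimal worst-case errors are as follows, up to factors logarithmic in $n$ and $m$.

| Requirement on the learner | Optimal error |
|---|---|
| Transitive | $1/(\gamma^2m)$ |
| Invariant to the scaling of features | $1/(\gamma^2m)$ |
| Both | $\sqrt{\min\{n,m\}}/(\gamma m)$ |

Invariance to the scaling of inputs can be added to any row without changing it. The last entry is the geometric mean of the margin rate $1/(\gamma^2m)$ and the dimension rate $\min\{1,n/m\}$. In high dimension, the number of comparisons needed for error $\epsilon$ rises from about $1/(\gamma^2\epsilon)$ to about $1/(\gamma^2\epsilon^2)$.

The closest earlier guarantees concern scale-invariant online learning [5,6]. In particular, Kempka, Kotłowski and Warmuth [6] compete with the best scaling of the features at a logarithmic cost, which anticipates the second row. Their weight vector depends on the instance being classified, so their predictions need not come from an ordering. Cutkosky and Boahen [7] prove lower bounds for adversarial online optimisation with unknown scales. Ng [8] shows that rotation-invariant learners suffer from irrelevant features, and we borrow his idea of using an invariance to conceal which features matter.

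Learning an intransitive relation and then converting it into a ranking goes back to Cohen, Schapire and Singer [9]. When a given finite set is ranked and all its pairs count equally, the conversion at most doubles the expected loss [10]. Utility functions are also known to lose accuracy when the true preferences contain cycles; see, e.g., [11]. Our user is transitive, and indeed linear, yet a learner that allows cycles does polynomially better.

**Summary of contributions.** The main result is the third row of the table. Its lower bound covers partial orders, kernel methods and neural utility functions, with any amount of computation. For pre-orders of the kind studied in [1], we obtain the rate up to a constant factor when $n\ge m^2$. To our knowledge, these lower bounds are new even for linear utility functions.

Section 2 gives the definitions and states the results. Section 3 constructs the learners. Section 4 develops a method for proving lower bounds, and Section 5 applies it to all transitive relations. Section 6 concludes. Proofs of the auxiliary lemmas are in the appendix.

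## 2. Preliminaries

As in [1], alternatives are elements of $\mathbb R^n$, and an input pair $(a_i,b_i)$ states that $a_i$ is preferred to $b_i$. We put $\lambda_i=a_i-b_i$. Pointwise multiplication is written $\odot$, and $\mathbb R^n_+$ is the set of strictly positive vectors. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1. Learners and their risk

**Definition 1** *(Source, margin and error).* A *source* is a probability distribution $P$ on pairs $(a,b)$ of alternatives. It has *margin* $\gamma$ if some unit vector $w$ satisfies
$$w\cdot(a-b)\ge\gamma\|a-b\|>0$$
almost surely. The *error* of an asymmetric relation $\succ$ is $\operatorname{err}_P(\succ)=P(a\not\succ b)$.

An undecided pair counts as an error. Deciding such pairs by a fair coin would change the error by a factor of at most two.

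**Definition 2** *(Learner).* A *learner* $A$ maps $m$ input pairs, and possibly a random seed, to an asymmetric relation $\succ$ on $\mathbb R^n$. The event $\alpha\succ\beta$ is assumed to be jointly measurable in all the arguments. The *risk* $R_\gamma(A)$ is the supremum of $\mathbb E\operatorname{err}_P(\succ)$ over sources $P$ with margin $\gamma$, where the inputs are drawn independently from $P$.

The learner is *transitive* if its output is always transitive. It is *conic* if its output always has the form $\alpha\succ\beta\iff\alpha-\beta\in\Gamma$, for a convex cone $\Gamma$ that does not contain $0$.

Conic learners are transitive. The strict parts of the relations in [1] are conic, by Proposition 28 of that paper. A method that is defined only for consistent inputs is taken to return the empty relation on other inputs.

**Definition 3** *(Invariance).* A learner is *inputs-scaling-invariant* if its output is unchanged when each $(a_i,b_i)$ is replaced by $(t_ia_i,t_ib_i)$, with $t_i>0$. It is *features-scaling-invariant* if, for all $\tau\in\mathbb R^n_+$, its output $\succ'$ on the pairs $(\tau\odot a_i,\tau\odot b_i)$ satisfies
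$$\tau\odot\alpha\succ'\tau\odot\beta\iff\alpha\succ\beta .$$
It is *scaling-invariant* if it has both properties.

The relations $\succcurlyeq^{\rm F}_\Lambda$ and $\succcurlyeq^{\rm I,F}_\Lambda$ of [1] give features-scaling-invariant learners. So does any method that first divides each feature by its sample range or standard deviation, discarding constant features.

### 2.2. The maximum margin rate

Apply the maximum margin method to the normalised inputs $\lambda_i/\|\lambda_i\|$, as recommended in [4]. This learner is conic and inputs-scaling-invariant. The leave-one-out bound for the optimal hyperplane through the origin [3, Chapter 10] states that its risk is at most $1/(\gamma^2(m+1))$.

This order is optimal for all learners when $\gamma\le1/8$ and $n,m\ge\gamma^{-2}$, by a standard argument [14]. Put $d=\lfloor\gamma^{-2}\rfloor$, and compare each of the first $d$ coordinate vectors with $0$, choosing the direction of each preference at random. Give all these pairs except the first probability $1/(2m)$. The source has margin $\gamma$. Each of the rare pairs is unseen with probability at least $1/2$, and is then mispredicted with probability at least $1/2$. So the risk is at least $(d-1)/(8m)$.

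### 2.3. Overall view of the results

Throughout, we write
$$s=\min\{n,m\},\qquad \ell=\ln(nm).$$
We assume that $0<\gamma\le1/8$, that $s\ge\gamma^{-2}$, and that $s$ exceeds a sufficiently large absolute constant.

**Theorem 1.**

(i) *Every features-scaling-invariant transitive learner $A$ satisfies*
$$R_\gamma(A)\ge\frac{c}{\ln^4s}\cdot\frac{\sqrt s}{\gamma m}.$$

(ii) *There is a scaling-invariant conic learner with risk at most $C\ell^2\sqrt s/(\gamma m)$.*

(iii) *There is a scaling-invariant learner with risk at most $C\ell^2/(\gamma^2m)$.*

The learner in (i) may know $\gamma$. Those in (ii) and (iii) do not use it.

**Theorem 2.** *If $n\ge m^2$, the optimal risk of features-scaling-invariant conic learners is within constant factors of*
$$\min\Big\{1,\ \frac1\gamma\sqrt{\frac{\ln n}{m}}\Big\}.$$

Both lower bounds use comparisons in which each feature improves by the same amount, plus independent heavy-tailed noise. In a finite list of such comparisons, many features happen to contain no very large noise term. Shrinking the remaining features gives the list margin $\gamma$, but an invariant learner cannot benefit from this shrinking. The main task is to show that every ordering errs often on new comparisons of this kind.

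## 3. Two scaling-invariant learners

In this section we prove parts (ii) and (iii) of Theorem 1. Both learners favour weight vectors with few non-zero entries, a property that rescaling preserves.

### 3.1. A normal form for the inputs

Regard the inputs as the rows of an $m\times n$ matrix $\Lambda$. Form the bipartite graph on its rows and columns that has an edge for each non-zero entry. Select a spanning forest by a rule that depends only on this graph.

Choose $t\in\mathbb R^m_+$ and $\tau\in\mathbb R^n_+$ so that the matrix $\tilde\Lambda$, with rows $\tilde\lambda_i=t_i\,\tau\odot\lambda_i$, has entries $\pm1$ on the edges of the forest. Let $J_1,J_2,\dots$ be the non-empty column sets of the components, ordered by their least elements. For $v\in\mathbb R^n$, define $\alpha\succ_v\beta$ to mean that the numbers
$$\sum_{j\in J_h}v(j)\tau(j)\big(\alpha(j)-\beta(j)\big),\qquad h=1,2,\dots,$$
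are not all zero, and that the first non-zero one is positive.

**Lemma 3.** *The matrix $\tilde\Lambda$ and the conic relation $\succ_v$ are well defined, and the following hold.*

(i) *$a_i\succ_vb_i$ if and only if $v\cdot\tilde\lambda_i>0$.*

(ii) *If $v$ is a function of $\tilde\Lambda$, then the learner returning $\succ_v$ is scaling-invariant.*

(iii) *As $\Lambda$ varies, and $v$ ranges over vectors with at most $k$ non-zero entries, the relations $\succ_v$ induce at most $(3nm)^k$ patterns on any $2m$ pairs.*

We use the relative deviation inequality of Vapnik and Chervonenkis, in the form given in [12]. Suppose that a class of relations induces at most $\Pi$ patterns on any $2m$ pairs, and let $\widehat{\operatorname{err}}$ be the error on the inputs. With probability at least $1-\kappa$, every member of the class satisfies $\operatorname{err}-\widehat{\operatorname{err}}\le2\sqrt{\operatorname{err}\cdot\ln(4\Pi/\kappa)/m}$, and therefore
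$$\operatorname{err}\le2\,\widehat{\operatorname{err}}+\frac{4\ln(4\Pi/\kappa)}m.\tag{1}$$

Sparse weight vectors are supplied by a form of Maurey's sampling argument [13].

**Lemma 4.** *Let $w$ be a unit vector and $k$ a positive integer. There is a random vector $u$, with at most $k$ non-zero entries, such that whenever $w\cdot\lambda\ge\gamma\|\lambda\|>0$,*
$$\Pr(u\cdot\lambda\le0)\le\min\Big\{\frac2{k\gamma^2},\ \exp\Big(-\frac{k\gamma}{6\sqrt n}\Big)\Big\}.$$

### 3.2. A transitive learner

The first learner returns $\succ_v$, where $v$ minimises
$$|\{i:v\cdot\tilde\lambda_i\le0\}|+\ell\,|\operatorname{supp}v|.\tag{2}$$
A rational minimiser exists, and we take the first in a fixed enumeration of $\mathbb Q^n$. By Lemma 3, the learner is conic and scaling-invariant. The next result implies Theorem 1(ii) and the upper bound in Theorem 2.

**Proposition 5.** *This learner has risk at most*
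$$C\min\Big\{\frac1\gamma\sqrt{\frac\ell m},\ \frac{\ell^2\sqrt n}{\gamma m}\Big\}.$$

**Proof.** Apply (1) for each support size $k=1,\dots,n$, with $\kappa=1/(nm)$. With probability at least $1-1/m$, the error of $\succ_v$ is at most $16/m$ times the value of (2). For $v=0$ this is immediate.

For any fixed $u$, the candidate $u\odot\tau^{-1}$ has the same support as $u$. Its signs on the rows of $\tilde\Lambda$ are those of $u$ on the rows of $\Lambda$. Hence the expected error is at most
$$16\,P\big(u\cdot(a-b)\le0\big)+\frac{16\ell\,|\operatorname{supp}u|+1}{m}.$$
Average over the vector $u$ of Lemma 4. If $\ell\le m$, the choice $k=\lceil\gamma^{-1}\sqrt{m/\ell}\,\rceil$ gives the first bound, which is trivial otherwise. The choice $k=\lceil6\gamma^{-1}\sqrt n\ln m\rceil$ gives the second. □

### 3.3. A majority learner

Put $N=\lceil8\ln(2m)\rceil$. The second learner seeks vectors $v_1,\dots,v_N$ such that each $\tilde\lambda_i$ has positive dot product with more than half of them. It minimises the largest of their support sizes, breaking ties as before. It declares $\alpha\succ\beta$ when more than half of the relations $\succ_{v_h}$ do so. If there are no such vectors, it returns the empty relation. The output is asymmetric, and the learner is scaling-invariant by Lemma 3.

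**Example 1.** A majority of this kind can contain cycles. If three voters each use a different single feature, then $(2,3,1)\succ(1,2,3)\succ(3,1,2)\succ(2,3,1)$.

**Proof of Theorem 1(iii).** Let $k=\lceil8/\gamma^2\rceil$, and draw $N$ independent vectors from Lemma 4. Each fails on a given input with probability at most $1/4$. By Hoeffding's inequality, at least half of them fail on it with probability at most $e^{-N/8}\le1/(2m)$. So some choice gives a correct majority on all $m$ inputs.

Multiplying these vectors pointwise by $\tau^{-1}$ shows that the learner finds a solution with supports of size at most $k$. Such majorities induce at most $(3nm)^{kN}$ patterns on $2m$ pairs. Now (1), with $\kappa=1/m$, bounds the risk by $CkN\ell/m\le C\ell^2/(\gamma^2m)$. □

## 4. From invariance to lower bounds

Here we reduce the lower bounds to finding a distribution that no ordering fits well, although its finite samples have a large margin after rescaling.

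### 4.1. Rescalable lists

**Definition 4** *(Rescalable).* A finite list of vectors is *$\gamma$-rescalable* if there are $\tau\in\mathbb R^n_+$ and a unit vector $w$ such that $w\cdot(\tau\odot\lambda)\ge\gamma\|\tau\odot\lambda\|>0$ for every $\lambda$ in the list. A list of pairs is $\gamma$-rescalable if its list of differences is.

**Proposition 6.** *Let $A$ be features-scaling-invariant, let $H$ be a source, and let $2\le M\le m$. Suppose that*

(i) *every relation that $A$ can return has error at least $\delta$ on $H$; and*

(ii) *a list of $M$ independent pairs from $H$ is $\gamma$-rescalable with probability at least $1-f$.*

*Then $R_\gamma(A)\ge(M-1)(\delta-2f)/(4m)$.*

**Proof.** Draw $z=(z_1,\dots,z_M)$ from $H^M$. Independently draw $m$ indices, each taking each of the values $2,\dots,M$ with probability $1/(2m)$, and otherwise equalling $1$. Give $A$ the corresponding pairs. Conditionally on $z$, these are independent draws from a source $P_z$.

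Let $V$ be $1/(2m)$ times the number of indices $i\ge2$ that were not drawn and for which the output errs on $z_i$. Then $V$ is at most the error on $P_z$, and $V\le(M-1)/(2m)$.

An index $i\ge2$ is not drawn with probability $(1-1/(2m))^m\ge1/2$. Given this event, $z_i$ has distribution $H$ and is independent of the output. So $\mathbb EV\ge(M-1)\delta/(4m)$.

If $z$ is $\gamma$-rescalable, some rescaling of $P_z$ has margin $\gamma$. By invariance, $A$ has the same expected error on both sources, and so $\mathbb E(V\mid z)\le R_\gamma(A)$. Therefore $\mathbb EV\le R_\gamma(A)+f(M-1)/(2m)$, which gives the result. □

This is our only use of invariance in the lower bounds. They therefore also apply to a learner that is not invariant, but is required to perform well whenever some rescaling of the source has margin $\gamma$.

The following lemma shows how much noise is compatible with condition (ii).

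**Lemma 7.** *Let $0<p\le\gamma^2\le1/64$, and put $\varepsilon=\sqrt p/(32\gamma)$. Let $X_1,\dots,X_M$ be random vectors in $\mathbb R^n$ whose $Mn$ entries are independent and symmetric, with*
$$\Pr(|X_i(j)|>t)\le2\varepsilon/t\quad\text{for all }t>0.$$
*Then the list $\mathbf 1+X_1,\dots,\mathbf 1+X_M$ is $\gamma$-rescalable with probability at least $1-2M\exp(-np(1-p)^M)$.*

### 4.2. Conic learners

For conic relations, condition (i) follows from the stability of the Cauchy distribution.

**Proof of Theorem 2.** Only the lower bound remains. Let $M=m$ and $p=\min\{\gamma^2,\ln n/(8m)\}$. Put $\varepsilon=\sqrt p/(32\gamma)\le1/32$. Let $H$ be the distribution of $(\mathbf 1+\varepsilon Z,0)$, where $Z$ has independent standard Cauchy entries.

A convex cone that omits $0$ lies in a half-space $\{\lambda:w\cdot\lambda\ge0\}$ with $w\ne0$. The variable $w\cdot(\mathbf 1+\varepsilon Z)$ has the distribution of $w\cdot\mathbf 1+\varepsilon\|w\|_1Z(1)$. The latter is negative whenever $Z(1)<-1/\varepsilon$. So every conic relation has error at least $\arctan(\varepsilon)/\pi\ge\varepsilon/4$ on $H$.

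We have $p\ge1/m$ and $(1-p)^m\ge e^{-2pm}\ge n^{-1/4}$. Since $n\ge m^2$, Lemma 7 allows $f=2me^{-\sqrt m}$. Also $\varepsilon\ge1/(4\sqrt m)$, so $2f\le\varepsilon/8$ for large $m$. Proposition 6 gives $R_\gamma(A)\ge\varepsilon/64$, which has the required order. □

## 5. Arbitrary transitive relations

A general ordering need not be continuous, and may weigh the features differently in every region and at every scale. There is then no separating hyperplane to work with. We represent the ordering by a map into Euclidean space, and test it with comparisons of many different lengths.

### 5.1. Noise on a grid

We work on a finite grid, where every strict partial order extends to a total order. We need an integer version of the Cauchy distribution.

**Lemma 8.** *For each $\rho>0$, there is a symmetric integer-valued random variable with characteristic function $e^{-\rho|\theta|}$ for $|\theta|\le\pi$. For all $t>0$, its absolute value exceeds $t$ with probability at most $2\rho/t$.*

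Let $\eta_\rho$ be a vector with independent entries of this kind. Comparing characteristic functions shows that the difference of two independent copies of $\eta_\rho$ is distributed as $\eta_{2\rho}$.

### 5.2. A stable representation of position in an ordering

Consider distributions on the set of ranks $\{0,\dots,2^L-1\}$, where $L\ge1$. Write
$$d(\nu,\nu')=\max_u\big|\nu([0,u])-\nu'([0,u])\big|$$
for their Kolmogorov distance. A *dyadic interval* is a set of ranks of the form $\{j2^h,\dots,(j+1)2^h-1\}$.

**Lemma 9.** *Let $K=70\log_2(6L)$. To each distribution $\nu$ with no atom heavier than $1/2$, one can assign a unit vector $\Psi(\nu)$, with coordinates indexed by the dyadic intervals, so that*

(i) *$\|\Psi(\nu)-\Psi(\nu')\|\le K\,d(\nu,\nu')$; and*

(ii) *coordinate $I$ of $\Psi(\nu)$ is zero unless $1/4<\nu(I)<3/4$.*

Our grid has exponentially many points, so it is important that $K$ is only doubly logarithmic in the number of ranks. The construction is modelled on the use of binary trees to select interior points in differential privacy [15,16].

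### 5.3. Every ordering reverses many steps

The next theorem is the main step of the paper. Testing an ordering at many scales is familiar from work on maximum acyclic subgraphs [17]. Step 2 of the proof truncates the two-step case of Ball's Markov type inequality [18]; see also [19].

**Theorem 10.** *Let $0<\varepsilon\le1$, and let $W\le Q$ be powers of two. Put $L=n\log_2Q$ and $K=70\log_2(6L)$, and suppose that $W\ge96K^2/\varepsilon$. Let $U$ be any bijection from $(\mathbb Z/Q\mathbb Z)^n$ to $\{0,\dots,2^L-1\}$. For $D\in\{1,2,4,\dots,W\}$, define*
$$\delta_D=\Pr\big(U(x+D\mathbf 1)\le U(x)\big)+\Pr\big(U(x+D\mathbf 1+\eta_{\varepsilon D})\le U(x)\big),$$
*where $x$ is uniform and independent of the noise. Then*
$$\Delta:=\sum_D\delta_D\ge\frac{\varepsilon}{768K^2}.$$

**Proof.** We may assume that $\Delta\le1/128$. Let $\nu_x$ be the uniform distribution on the $W$ distinct ranks
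$$U(x),\ U(x+\mathbf 1),\ \dots,\ U(x+(W-1)\mathbf 1),$$
and write $\Psi(x)$ for $\Psi(\nu_x)$. We will compare the effects of noise and of drift on $\Psi$.

*Step 1: noise rarely moves $\Psi$ far.* Let $y=x+\eta_{\varepsilon D}$. Let $\mu(x,y)$ be the fraction of $t\in\{0,\dots,W-1\}$ for which
$$U(y+(t+D)\mathbf 1)\le U(x+t\mathbf 1).$$
Each $x+t\mathbf 1$ is uniform, so $\mathbb E\mu(x,y)\le\delta_D$. The pairs $(x,y)$ and $(y,x)$ have the same distribution, so also $\mathbb E\mu(y,x)\le\delta_D$.

Fix a rank $u$, and suppose that $D\le t'<W$ and $U(y+t'\mathbf 1)\le u$. Then either $t=t'-D$ is counted in $\mu(x,y)$, or $U(x+t\mathbf 1)\le u$. Allowing for the $D$ smaller values of $t'$, we obtain
$$\nu_y([0,u])\le\nu_x([0,u])+D/W+\mu(x,y).$$
The same holds with $x$ and $y$ exchanged. Hence $d(\nu_x,\nu_y)>2D/W$ requires $\mu(x,y)$ or $\mu(y,x)$ to exceed $D/W$. Put $r_D=2KD/W$. Lemma 9(i) and Markov's inequality give
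$$\Pr\big(\|\Psi(x+\eta_{\varepsilon D})-\Psi(x)\|>r_D\big)\le2\delta_DW/D.\tag{3}$$

*Step 2: combining the scales.* Define
$$\phi_D=\mathbb E\min\big\{\|\Psi(x+\eta_{\varepsilon D})-\Psi(x)\|^2,\ r_D^2\big\}.$$
For $D<W$, take independent copies $\eta,\eta'$ of $\eta_{\varepsilon D}$, and put
$$Y=\Psi(x+\eta)-\Psi(x),\qquad Y'=\Psi(x+\eta')-\Psi(x).$$
The pair $(x+\eta,x+\eta')$ is distributed as $(x,x+\eta_{2\varepsilon D})$. Thus $\phi_{2D}=\mathbb E\min\{\|Y-Y'\|^2,r_{2D}^2\}$.

Let $B$ and $B'$ be the indicators of $\|Y\|\le r_D$ and $\|Y'\|\le r_D$. Given $x$, the vectors $Y$ and $Y'$ are independent and identically distributed. So
$$\mathbb E\big(\|Y-Y'\|^2BB'\mid x\big)=2\,\mathbb E\big(\|Y\|^2B\mid x\big)\,\mathbb E(B\mid x)-2\,\big\|\mathbb E(YB\mid x)\big\|^2,$$
and the mean of this is at most $2\phi_D$. By (3), $BB'=0$ has probability at most $4\delta_DW/D$. Therefore
$$\phi_{2D}\le2\phi_D+r_{2D}^2\cdot4\delta_DW/D=2\phi_D+64K^2\delta_DD/W.$$
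Equivalently,
$$\frac{W}{2D}\phi_{2D}\le\frac WD\phi_D+32K^2\delta_D.$$
Sum over $D<W$, and use $W\phi_1\le Wr_1^2=4K^2/W$. Since $r_W\ge2$ and $\Psi$ takes unit values, the truncation in $\phi_W$ has no effect. We obtain
$$\mathbb E\|\Psi(x+\eta_{\varepsilon W})-\Psi(x)\|^2\le\frac{4K^2}W+32K^2\Delta\le\frac\varepsilon{24}+32K^2\Delta.\tag{4}$$

*Step 3: drift moves $\Psi$ by a constant amount.* Every integer $h$ with $1\le h<2W$ is a sum of distinct scales $D$. If $U(x+h\mathbf 1)\le U(x)$, then one of the corresponding steps fails to increase $U$. This event therefore has probability at most $\Delta$.

Let $\mu'(x)$ be the fraction of pairs $(t,t')\in\{0,\dots,W-1\}^2$ for which
$$U(x+(W+t')\mathbf 1)\le U(x+t\mathbf 1).$$
Taking $h=W+t'-t$ shows that $\mathbb E\mu'(x)\le\Delta$.

Suppose that some coordinate $I$ is non-zero in all three of $\Psi(x-W\mathbf 1)$, $\Psi(x)$ and $\Psi(x+W\mathbf 1)$. By Lemma 9(ii), $\nu_x$ has mass more than $1/8$ above $I$, or mass more than $1/8$ below $I$. Each of the other two distributions has mass more than $1/4$ inside $I$. In the first case $\mu'(x)>1/32$, and in the second $\mu'(x-W\mathbf 1)>1/32$. So such an $I$ exists with probability at most $64\Delta\le1/2$.

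If there is no such $I$, each non-zero coordinate of $\Psi(x)$ vanishes in at least one of the other two vectors. Then
$$\|\Psi(x)-\Psi(x-W\mathbf 1)\|^2+\|\Psi(x)-\Psi(x+W\mathbf 1)\|^2\ge\|\Psi(x)\|^2=1.$$
The two terms on the left have the same mean, and so
$$\mathbb E\|\Psi(x+W\mathbf 1)-\Psi(x)\|^2\ge1/4.\tag{5}$$

*Step 4: sensitivity to drift forces sensitivity to noise.* Index the characters of the grid by $\xi\in(2\pi/Q)\mathbb Z^n\cap(-\pi,\pi]^n$, and let $\hat\Psi(\xi)$ be the Fourier coefficients of $\Psi$. Parseval's identity and Lemma 8 give
$$\mathbb E\|\Psi(x+W\mathbf 1)-\Psi(x)\|^2=2\sum_\xi\|\hat\Psi(\xi)\|^2\big(1-\cos(W\xi\cdot\mathbf 1)\big),$$
$$\mathbb E\|\Psi(x+\eta_{\varepsilon W})-\Psi(x)\|^2=2\sum_\xi\|\hat\Psi(\xi)\|^2\big(1-e^{-\varepsilon W\|\xi\|_1}\big).$$
Put $z=\min\{2,W\|\xi\|_1\}$. Then $1-\cos(W\xi\cdot\mathbf 1)\le z$. Since $\varepsilon z\le2$, we also have
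$$1-e^{-\varepsilon W\|\xi\|_1}\ge1-e^{-\varepsilon z}\ge\varepsilon z/3.$$
The second expectation is thus at least $\varepsilon/3$ times the first. By (5), it is at least $\varepsilon/12$. Comparing with (4) gives $32K^2\Delta\ge\varepsilon/24$, as required. □

### 5.4. Completing the lower bound

**Proof of Theorem 1(i).** We use only the first $s$ features and set the others to zero. Lemma 7 and Theorem 10 are applied in dimension $s$. Put
$$M=\Big\lfloor\frac s{12\ln s}\Big\rfloor,\qquad\gamma'=\max\{\gamma,M^{-1/2}\},\qquad p=\frac1M,\qquad\varepsilon=\frac{\sqrt p}{32\gamma'}.$$
For large $s$ we have $p\le\gamma'^2\le1/64$ and $1/(4\sqrt s)\le\varepsilon\le1/32$.

Let $Q$ be the least power of two that is at least $s^{12}$, so that $K=O(\ln s)$. Let $W$ be the least power of two that is at least $96K^2/\varepsilon$. Then $W\le s$ for large $s$.

Define a source $H$ as follows. Choose $D$ uniformly from $\{1,2,4,\dots,W\}$. By a fair coin, choose $\lambda=D\mathbf 1$ or $\lambda=D\mathbf 1+\eta_{\varepsilon D}$. Independently choose $b$ uniformly from $\{0,\dots,Q-1\}^s$. Let $a$ be $b+\lambda$ reduced modulo $Q$.

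We check the two conditions of Proposition 6. An asymmetric transitive relation, restricted to the grid, extends to a strict total order. Let $U$ be the rank function of that order. Then $U(a)\le U(b)$ implies $a\not\succ b$. By Theorem 10, the error on $H$ is at least
$$\delta=\frac{\varepsilon}{1536K^2(1+\log_2W)}\ge\frac{c\,\varepsilon}{\ln^3s}.$$

Next consider $M$ independent pairs from $H$. By Lemma 8, a given entry of $\lambda$ exceeds $2s^6$ in absolute value with probability at most $2\varepsilon W/s^6\le s^{-5}/16$. If it does not, reduction modulo $Q$ changes that entry of $b+\lambda$ with probability at most $2s^6/Q\le2s^{-6}$. There are at most $s^2$ entries in all. So, with probability at least $1-s^{-3}$, every pair satisfies $a-b=\lambda$.

Conditionally on the scales and coins, the vectors $\lambda/D-\mathbf 1$ satisfy the hypotheses of Lemma 7 with margin $\gamma'$. Since $(1-1/M)^M\ge1/4$, the failure probability in that lemma is at most $2Me^{-s/(4M)}\le s^{-2}$. Multiplying vectors by positive scalars preserves rescalability, and $\gamma'\ge\gamma$. We may therefore take $f=2s^{-2}$, which is at most $\delta/4$ for large $s$.

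Proposition 6 now gives $R_\gamma(A)\ge cM\varepsilon/(m\ln^3s)$. Finally, $M\ge s/(24\ln s)$ and $s\ge\sqrt s/\gamma$, so
$$M\varepsilon=\frac1{32}\min\Big\{\frac{\sqrt M}\gamma,\ M\Big\}\ge\frac{c\sqrt s}{\gamma\ln s}.$$
This proves the theorem. □

The proof uses transitivity only to extend the output to a total order on the grid. The bound thus holds for every features-scaling-invariant learner whose output has no cycles.

## 6. Summary and discussion

We have considered three properties of a preference learner: invariance to the units of the features, transitivity, and the maximum margin error rate. Up to logarithmic factors, any two can be achieved together, but all three cannot. With the first two, the optimal rate is $\sqrt{\min\{n,m\}}/(\gamma m)$. A conic relation built from a sparse weight vector attains it, so richer families of utility functions can gain at most logarithmic factors in the worst case. In particular, no invariant and transitive refinement of the cautious relations of [1] can recover the maximum margin guarantee.

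Three questions remain. First, the logarithmic factors in Theorem 1 do not match. Second, the learners of Section 3 search over supports, and we make no claim that they run in polynomial time. Third, the proof of Theorem 1(i) uses comparisons of widely varying lengths. It would be interesting to know whether non-linear utility functions can do better when all comparisons have similar lengths.

## Appendix

### Results in Section 3

**Proof of Lemma 3.** In each tree of the forest, fix the scale factor at one vertex. The equations $t_i\tau(j)|\lambda_i(j)|=1$ on its edges then determine all the other factors. Two solutions differ only by multiplying $\tau$, and dividing $t$, by a positive constant on each component. This changes neither $\tilde\Lambda$ nor the signs of the sums defining $\succ_v$. The vectors whose first non-zero sum is positive form a convex cone that omits $0$.

(i) The support of $\lambda_i$ lies in one component, and the corresponding sum is $v\cdot\tilde\lambda_i/t_i$.

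(ii) Rescaling does not change the graph. If the inputs and features are multiplied by positive factors, we can divide $t$ and $\tau$ by the same factors. This preserves $\tilde\Lambda$, and hence $v$. The sums for a rescaled test pair then equal those for the original pair.

(iii) Put $w(j)=\zeta^hv(j)\tau(j)$ for $j\in J_h$. For small enough $\zeta>0$, the condition $w\cdot(\alpha-\beta)>0$ agrees with $\succ_v$ on the given pairs. There are at most $n^k$ choices of a set of $\min\{k,n\}$ features containing the support. Homogeneous half-spaces on these features have VC dimension at most $k$. By Sauer's lemma, they induce at most $(2m+1)^k$ patterns. □

**Proof of Lemma 4.** Draw an index $j$ with probability
$$\pi_j=\frac12\Big(w(j)^2+\frac{|w(j)|}{\|w\|_1}\Big),$$
and form $w(j)/\pi_j$ times the $j$th coordinate vector. Let $u$ be the sum of $k$ independent vectors of this kind.

We may assume that $\|\lambda\|=1$. Then $u\cdot\lambda$ is a sum of $k$ independent copies of $Y=w(j)\lambda(j)/\pi_j$, where
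$$\gamma\le\mathbb EY\le1,\qquad\mathbb EY^2\le2,\qquad|Y|\le2\|w\|_1\le2\sqrt n.$$
Chebyshev's inequality gives the first bound. Since $|Y-\mathbb EY|\le3\sqrt n$, Bernstein's inequality gives the bound $\exp(-k\gamma^2/(4+2\gamma\sqrt n))$. The second claim follows because $\gamma\sqrt n\ge1$. □

### Results in Section 4

**Proof of Lemma 7.** Put $\sigma=1/(8\gamma)\ge1$ and $T=\sigma/(2\sqrt p)$. Then $2\varepsilon/T=p$ and $8\varepsilon T=\sigma^2$. Let
$$G=\{j:|X_i(j)|\le T\text{ for all }i\},\qquad g=|G|.$$
Features belong to $G$ independently, each with probability at least $(1-p)^M$.

Condition on $G$, and suppose that $g\ge1$. The entries $X_i(j)$ with $j\in G$ remain independent and symmetric. They are bounded by $T$, and have second moments at most
$$\frac1{1-p}\int_0^T2t\cdot\frac{2\varepsilon}t\,dt\le\sigma^2.$$
Fix $i$. The variables $X_i(j)^2/T^2$ lie in $[0,1]$ and have means at most $4p$. Using $e^y\le1+2y$ on $[0,1]$, the exponential of their sum has mean at most $e^{8pg}$. Hence
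$$\Pr\Big(\sum_{j\in G}X_i(j)^2>4\sigma^2g\Big)\le e^{8pg-16pg}=e^{-8pg}.$$
Now condition also on the absolute values, and suppose that this sum of squares is at most $4\sigma^2g$. Hoeffding's inequality for the random signs gives
$$\Pr\Big(\sum_{j\in G}X_i(j)<-g/2\Big)\le e^{-g/(32\sigma^2)}=e^{-2\gamma^2g}\le e^{-2pg}.$$
So, given $G$, with probability at least $1-2Me^{-2pg}$ neither event occurs for any $i$.

In that case, let $w$ equal $g^{-1/2}$ on $G$ and zero elsewhere. Then $w\cdot(\mathbf 1+X_i)\ge\sqrt g/2$. The restriction of $\mathbf 1+X_i$ to $G$ has norm at most $(1+2\sigma)\sqrt g\le3\sigma\sqrt g$. The ratio of these bounds is $1/(6\sigma)=4\gamma/3$. Taking $\tau=1$ on $G$, and sufficiently small elsewhere, shows that the list is $\gamma$-rescalable.

The failure bound $2Me^{-2pg}$ holds trivially when $g=0$. Since $1-e^{-2p}\ge p$, we have $\mathbb Ee^{-2pg}\le\exp(-np(1-p)^M)$, which completes the proof. □

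### Results in Section 5

**Proof of Lemma 8.** For $|\theta|\le\pi$, the Fourier series of the absolute value gives
$$|\theta|=\sum_{k\in\mathbb Z,\ k\text{ odd}}\frac2{\pi k^2}(1-\cos k\theta).$$
Let $X$ be the compound Poisson variable in which jumps of each odd size $k$ occur at rate $2\rho/(\pi k^2)$. It is symmetric, and its characteristic function $\varphi$ has the stated form. By periodicity, $1-\varphi(\theta)\le\rho|\theta|$ for all real $\theta$. For $u>0$,
$$\Pr(|X|>2/u)\le2\,\mathbb E\Big(1-\frac{\sin uX}{uX}\Big)=\frac1u\int_{-u}^u(1-\varphi(\theta))\,d\theta\le\rho u.$$
Take $u=2/t$. □

**Proof of Lemma 9.** For each dyadic interval $I$, put
$$h_I=\max\big\{0,\ \min\{\nu(I),1-\nu(I)\}-1/4\big\}.$$
This is zero unless $1/4<\nu(I)<3/4$. It vanishes for the full set of ranks, and is non-zero for at most three intervals of each other length. So the vector $h$ has at most $3L$ non-zero entries.

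Start from the full set, and repeatedly pass to a heavier half until the mass is at most $2/3$. The bound on atoms ensures that this happens. The interval reached has mass in $(1/3,2/3]$, so $\max_Ih_I\ge1/12$.

Let $q=\log_2(6L)>2$. Normalise $h$ in the $q$-norm and apply the Mazur map:
$$g=h/\|h\|_q,\qquad\Psi(\nu)_I=g_I^{q/2}.$$
This is a Euclidean unit vector, and it satisfies (ii).

Let $h'$ and $g'$ correspond to $\nu'$, and put $d=d(\nu,\nu')$. The vector $h-h'$ has at most $6L$ non-zero entries, each at most $2d$ in absolute value. Thus $\|h-h'\|_q\le2d(6L)^{1/q}=4d$, and
$$\|g-g'\|_q\le\frac{2\|h-h'\|_q}{\|h\|_q}\le96d.$$
Put $\bar g_I=\max\{g_I,g'_I\}$, so that $\sum_I\bar g_I^{\,q}\le2$. The mean value theorem and Hölder's inequality give
$$\|\Psi(\nu)-\Psi(\nu')\|^2\le\frac{q^2}4\sum_I\bar g_I^{\,q-2}(g_I-g'_I)^2\le\frac{q^2}4\,2^{1-2/q}\,\|g-g'\|_q^2\le\frac{q^2}2(96d)^2.$$
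Since $96/\sqrt2<70$, this proves (i). □
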